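\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}

\title{Exact Limits of Practical Identifiability for High-dimensional Gaussian Linear ODE Systems with a Single Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

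\begin{document}
\maketitle

\begin{abstract}
Almost every linear system of ordinary differential equations (ODEs) is determined by one noise-free trajectory. Qiu, Xu, Soltanalizadeh and Wu argued that this guarantee loses its practical value in high dimensions, because an identifiability score tends to zero. A small score, however, does not say what an estimator can or cannot recover.

We answer that question as $d\to\infty$ for the system matrix $A=G-\gamma I$, where the $d\times d$ matrix $G$ has independent $N(0,1/d)$ entries. One trajectory, started at a unit vector, is observed $n$ times with Gaussian noise of variance $\sigma^2$. For stable systems ($\gamma>1$) and a time window $T$ with $d\ll T\le d^{O(1)}$, the threshold for consistent estimation is $n/\sigma^2=e^{(2\alpha_c+o(1))d}$, where
\[
\alpha_c=\operatorname{arsinh}\gamma+\gamma\sqrt{\gamma^2+1}-\gamma^2 .
\]
For every smaller exponent we find the exact limit of the optimal squared error.

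We also find an explicit quartic curve that divides the spectrum. Eigenvalues at a fixed distance outside it are recovered with nearly exponential accuracy. Inside it, no method locates a positive fraction of the eigenvalues to within $d^{-1/2-\delta}$, although accuracy $O(d^{-1/2})$ needs no data. Analogous results hold for every $\gamma$ when $1\lesssim T\ll d$, with threshold $(d/T)^{(2+o(1))d}$. On a sufficiently fine uniform time grid, a truncated two-stage estimator attains all of these limits.
\end{abstract}

\section{Background and Introduction}

Linear ODEs are a basic model for interacting quantities that can be followed over time but cannot be reset at will, such as gene expression levels after an infection. The data then consist of one trajectory:
\begin{equation}\label{eq:model}
D\x(t)=A\x(t),\qquad \x(0)=\x_0\in\R^d,\qquad \mathbf y_j=\x(t_j)+\sigma\mathbf e_j,\quad j=1,\dots,n .
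\end{equation}
Here $D=\ud/\ud t$, the times $t_j\in[0,T]$ are deterministic, and the errors $\mathbf e_j\sim N(0,I)$ are independent. An apostrophe denotes transposition, $\|\cdot\|$ the operator norm, and $\|\cdot\|_F$ the Frobenius norm.

Stanhope, Rubin and Swigon \cite{SRS} proved that the noise-free trajectory determines $A$ exactly when $\x_0$ lies in no proper invariant subspace of $A$. Qiu, Xu, Soltanalizadeh and Wu \cite{QXSW} made this criterion quantitative. Their initial condition-based identifiability score (ICIS) is the size of the smallest coefficient of $\x_0$ in an eigenbasis. Their smoothed condition number (SCN) is the condition number of an estimate of the Gram matrix $\Sigma_{\x\x}$ of the trajectory. They proved that the ICIS tends to zero for orthogonally invariant symmetric ensembles, conjectured the same for the real Ginibre ensemble, and concluded that large random systems are practically unidentifiable.

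Their analysis does not bound the error of an arbitrary estimator, and it leaves three questions open: a) how much data is needed to estimate $A$; b) what the smallest achievable error is with less data; and c) which modes of $A$ can still be recovered.

Later work addresses other aspects of the problem. Wang and colleagues \cite{Wang} proved consistency and asymptotic normality of least squares in fixed dimension. Casolo, Becker and Kilbertus \cite{CBK} studied unidentifiability caused by sparsity. Boull\'e and colleagues \cite{BHOT} proved a zero-one law for exact identification from one input, and Pan and B\"olcskei \cite{PB} obtained stability bounds from sets of initial conditions. Information-theoretic lower bounds, some of them exponential in the worst case, are known for systems driven by process noise \cite{BIM,TP}. Such noise keeps exciting the system, whereas the noise in \eqref{eq:model} only obscures it. To our knowledge, questions a)--c) have not been answered for dense random systems.

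The closest mathematical precedents come from numerical analysis and control. Gram matrices of this type are known to have rapidly decaying eigenvalues \cite{BT,Ol}. Kuijlaars \cite{Ku} used Rakhmanov's constrained equilibrium problem \cite{Ra} to decide which eigenvalues of a Hermitian matrix the Lanczos method finds. Rational versions appear in \cite{BG,BGV}, and GMRES for shifted Ginibre matrices is analyzed in \cite{CGT}. From this literature we take the use of polynomial and rational filters governed by a constrained potential. Those results concern particular algorithms or matrices. They do not restrict what can be inferred from noisy data.

In this study, we answer the three questions for the shifted real Ginibre ensemble, in two regimes of the observation window. We first solve the relevant equilibrium problem in closed form (Section~\ref{sec:region}). The solution is a nested family of regions $K_r$ in the spectral plane. Secondly, we prove lower bounds for all estimators (Theorem~\ref{thm:lower}). The main step is to construct a summary of $A$ that carries essentially all the information in the data and has an explicit posterior distribution. Thirdly, we show that a truncated form of the two-stage method used in \cite{QXSW} attains these bounds (Theorem~\ref{thm:upper}). Finally, we show that the noise-free version of the SCN has the same exponential order as the required sample size (Theorem~\ref{thm:gram}). All proofs are in the Supplementary Text.

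\section{The Unidentifiable Region}\label{sec:region}

\subsection{Random Systems and Observation Windows}

Throughout, $\x_0$ is a fixed unit vector, $\gamma$ is a real constant, and
\[
A=G-\gamma I,\qquad G_{ij}\ \text{independent } N(0,1/d),
\]
independently of the errors. As $d\to\infty$, the eigenvalues of $A$ distribute according to the uniform probability measure $\mu$ on the disc $\DD=\{|z+\gamma|\le1\}$. The quantities $T,n,\sigma$ may depend on $d$. We treat two regimes, each with its own scale $b_d$.
\begin{itemize}
\item[(L)] \textbf{Long window:} $\gamma>1$, $T/d\to\infty$ and $T\le d^{O(1)}$. We put $b_d=d$.
\item[(S)] \textbf{Short window:} $\gamma$ is arbitrary, $T$ is bounded away from zero, and $T/d\to0$. We put $b_d=d\log(d/T)$.
\end{itemize}
Regime (S) includes the unshifted Ginibre ensemble on a fixed interval. The amount of data is measured by an exponent $\alpha\in[0,\infty)$:
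\begin{equation}\label{eq:alpha}
\varepsilon:=\sigma/\sqrt n=\exp\{-(\alpha+o(1))\,b_d\}.
\end{equation}
The loss of an estimate $\hat A$ is $\|\hat A-A\|_F^2/d$. The guess $-\gamma I$, which uses no data, has limiting loss $1$.

\subsection{The Region and Its Potential}

Let $\HH=\{\re z<0\}$, with Green function $g(z,w)=\log|(z+\bar w)/(z-w)|$.

\begin{definition}[unidentifiable region]
Let $0\le r\le1$. In regime (L), put $z_*=-\sqrt{\gamma^2+1}$ and
\begin{gather}
F(z)=\Big(\frac{|z|^2-\gamma^2-1}{2\gamma}\Big)^2+(\im z)^2,\qquad K_r=\{z\in\HH:\ F(z)\le r^2\},\label{eq:K}\\
u_r(z)=\int_{\DD\setminus K_r}g(z,w)\,\ud\mu(w),\qquad a(r)=u_r(z_*).\notag
\end{gather}
In regime (S), put $K_r=\{|z+\gamma|\le r\}$ and $a(r)=1-r^2$. In both regimes, let $\alpha_c=a(0)$, let $m(r)=\mu(K_r)$, let $c(r)$ be the centroid of $K_r$, and put
\begin{equation}\label{eq:M}
\MM(r)=m(r)-\tfrac12m(r)^2+\int_{K_r}|z-c(r)|^2\,\ud\mu(z).
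\end{equation}
\end{definition}

The next lemma explains the choice of the quartic in \eqref{eq:K}.

\begin{lemma}\label{lem:pot}
In regime (L), $K_0=\{z_*\}$ and $K_1=\DD$. For $r>0$, the set $K_r$ is bounded by a smooth Jordan curve, and $c(r)=-\gamma r^2/m(r)$. For $0\le r<1$,
\[
u_r=a(r)\ \text{ on }K_r,\qquad u_r<a(r)\ \text{ on }\HH\setminus K_r .
\]
The function $a$ is continuous and strictly decreasing, with $a(1)=0$ and
\[
\alpha_c=\operatorname{arsinh}\gamma+\gamma\sqrt{\gamma^2+1}-\gamma^2 .
\]
\end{lemma}
\begin{proof} See Section~\ref{S:pot}.\end{proof}

In both regimes $\MM$ is continuous, $\MM(0)=0$, $\MM(1)=1$, and $\MM(r)>0$ for $r>0$. We define $r_\alpha\in[0,1]$ by
\[
a(r_\alpha)=\min(\alpha,\alpha_c).
\]

\subsection{Two Examples}

\begin{example}
In regime (S) we have $\alpha_c=1$. For $\alpha\le1$, the region $K_{r_\alpha}$ is a disc of radius $\sqrt{1-\alpha}$, and $\MM(r_\alpha)=1-\alpha$.
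\end{example}

\begin{example}
In regime (L) with $\gamma=2$, we have $e^{2\alpha_c}\approx46.1$. The region $K_r$ meets the real axis in $[-\sqrt{5+4r},-\sqrt{5-4r}]$. For every $\alpha>0$ it has already withdrawn from the whole edge of the spectrum, including the fastest decaying modes near $-3$. It finally shrinks to the interior point $-\sqrt5$. Weak damping does not remove the exponential cost, since $e^{2\alpha_c}$ tends to about $13.3$ as $\gamma\downarrow1$.
\end{example}

\section{Data-based Identifiability}

In this section we assume \eqref{eq:alpha} and one of the regimes (L), (S). The phrase \emph{with high probability} means that the probability, taken over $A$ and the errors, tends to one as $d\to\infty$.

\subsection{Limits for Arbitrary Estimators}

The estimators in the first theorem may use $\x_0$, $\gamma$ and $\sigma$, and the sampling times are arbitrary.

\begin{theorem}[lower bounds]\label{thm:lower}
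Fix $\delta>0$.
\begin{enumerate}
\item[(a)] Every estimator $\hat A$ satisfies $\|\hat A-A\|_F^2/d\ge\MM(r_\alpha)-\delta$ with high probability.
\item[(b)] Let $\mathcal L$ be any list of at most $d$ complex numbers computed from the data. With high probability, at most $\delta d$ of the eigenvalues of $A$ in $K_{r_\alpha}$ lie within $d^{-1/2-\delta}$ of $\mathcal L$.
\end{enumerate}
In regime (L), both statements remain true for arbitrary sampling times in $[0,\infty)$.
\end{theorem}
\begin{proof} See Section~\ref{S:lower}.\end{proof}

\begin{remark}
The exponent $1/2$ in (b) is optimal, because a fixed grid of $d$ points is within $O(d^{-1/2})$ of every point of $\DD$. Part (a) with $\alpha=0$ is also worth stating separately. For $\gamma>1$ and fixed $\sigma$, a sample of subexponential size gives no asymptotic improvement over the guess $-\gamma I$, wherever the sampling times are placed.
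\end{remark}

\subsection{A Truncated Two-stage Method}

Let $N=d^2\lceil T\rceil$, and suppose that
\begin{equation}\label{eq:grid}
t_j=jT/n,\qquad n\ge N^3 .
\end{equation}
The second condition holds automatically for large $d$ if $\sigma$ is fixed and $\alpha>0$. In the first stage, we fit a vector polynomial $\hat\x(t)$ of degree at most $N$ by least squares, and form
\[
\hat\Sigma_{\x\x}=\frac1T\int_0^T\hat\x\hat\x'\,\ud t,\qquad \hat\Sigma_{D\x,\x}=\frac1T\int_0^T(D\hat\x)\hat\x'\,\ud t .
\]
Put $\omega=d/\log d$ and $\tau=\varepsilon e^{\omega}$. Let $\hat P$ project onto the eigenspaces of $\hat\Sigma_{\x\x}$ with eigenvalues at least $\tau^2$. Let $\hat\Sigma^\dagger$ be the inverse of $\hat\Sigma_{\x\x}$ on the range of $\hat P$, and zero on its kernel. The second stage is
\begin{equation}\label{eq:est}
\hat A=\hat\Sigma_{D\x,\x}\hat\Sigma^\dagger+c(r_\alpha)(I-\hat P).
\end{equation}
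To extract modes we use a residual test, as in \cite{CT}. A pair $(z,\q)$ is \emph{accepted} if $\q$ is a complex unit vector with $\hat P\q=\q$ and $|(\hat A-z)\q|\le e^{-\omega/2}$.

\begin{theorem}[attainment]\label{thm:upper}
Assume \eqref{eq:grid} and fix $\delta>0$. With high probability, the estimator \eqref{eq:est} has the following properties.
\begin{enumerate}
\item[(a)] $\|\hat A-A\|_F^2/d\le\MM(r_\alpha)+\delta$.
\item[(b)] Every accepted pair is within $e^{-\omega/3}$ of an eigenvalue of $A$ and a corresponding unit eigenvector. Every eigenvalue at distance at least $\delta$ from $K_{r_\alpha}$ occurs in an accepted pair.
\item[(c)] If $\alpha>\alpha_c$, then $\|\hat A-A\|\le e^{-\omega/2}$.
\end{enumerate}
\end{theorem}
\begin{proof} See Section~\ref{S:upper}.\end{proof}

Together, the two theorems show that the optimal limiting loss is $\MM(r_\alpha)$. In particular, it is zero if and only if $\alpha\ge\alpha_c$.

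\begin{remark}
Formula \eqref{eq:M} has a simple reading. Put $A$ in Schur form, with the eigenvalues in $K_r$ last. The data reveal the first $(1-m(r))d$ columns. In the remaining columns, the entries above the diagonal contribute $m(r)-m(r)^2/2$ to the loss, and the diagonal contributes the integral.
\end{remark}

\subsection{The Condition Number as a Sample Size}

Let $\Sigma_{\x\x}=T^{-1}\int_0^T\x\x'\,\ud t$, with eigenvalues $\theta_1\ge\dots\ge\theta_d$.

\begin{theorem}\label{thm:gram}
For fixed $0<r<1$, the following limits hold in probability:
\[
\frac{1}{b_d}\log\theta_{\lceil(1-m(r))d\rceil}\to-2a(r),\qquad \frac1{b_d}\log\frac{\theta_1}{\theta_d}\to2\alpha_c .
\]
\end{theorem}
\begin{proof} See Section~\ref{S:upper}.\end{proof}

Thus the noise-free version of the SCN equals the critical value of $n/\sigma^2$ up to a factor $e^{o(b_d)}$. By contrast, all eigenbasis coefficients of $\x_0$ have modulus at least $d^{-2}$ with high probability; see (R3) below. The exponential cost therefore does not come from a small ICIS. It comes from the near linear dependence of the functions $e^{\lambda t}$ as $\lambda$ ranges over the spectrum.

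\section{Conclusions}

For Gaussian systems, practical identifiability from one trajectory has an exact description in both window regimes. As the data grow, the spectrum is learned from its edge inward. The region that remains determines the optimal error, and a two-stage method with one spectral cutoff attains that error.

We have not treated windows $T$ proportional to $d$, long windows with $\gamma\le1$, or non-Gaussian ensembles. We also do not address the conjecture on the ICIS in \cite{QXSW}. Our results concern the estimation problem that this score was designed to assess.

\newpage
\begin{center}\textbf{\large Supplementary Text}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

Positive constants $C$ and $\kappa$ are independent of $d$ and may change from line to line. We write $P_V$ for the orthogonal projection onto $V$, $P_V^\perp=I-P_V$, and $\|\mathbf f\|_T^2=T^{-1}\int_0^T|\mathbf f|^2\,\ud t$.

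\section{Solution of the Equilibrium Problem}\label{S:pot}

We show that each layer between two neighbouring level curves of $F$ has constant Green potential in its interior. This is the layer structure familiar from Laplacian growth \cite{MPT}.

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
The map $\Psi(z)=((|z|^2-\gamma^2-1)/(2\gamma),\,\im z)$ is a diffeomorphism from $\HH$ onto
\[
\{(\xi,\eta):(\gamma+\xi)^2+1-\xi^2-\eta^2>0\},
\]
with absolute Jacobian $|\re z|/\gamma$. The image contains the closed unit disc, and $F=|\Psi|^2$. Hence $K_0=\{z_*\}$. For $r>0$, the boundary of $K_r$ is a smooth Jordan curve on which $\nabla F\ne0$, and $\int_{K_r}z\,\ud\mu=-\gamma r^2$. The identity $4\gamma^2(F-1)=(|z+\gamma|^2-1)(|z-\gamma|^2-1)$ gives $K_1=\DD$.

Fix $0<\rho\le1$, let $\Gamma=\partial K_\rho$, and put
\[
U_\rho(z)=\int_\Gamma g(z,w)\,\frac{|\ud w|}{|\nabla F(w)|}.
\]
We claim that $U_\rho$ is constant on $K_\rho$. Define
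\[
h(z)=2\gamma^2\partial_{\bar z}F=(z^2-\gamma^2)\bar z-z .
\]
Direct expansion gives
\[
h(z)^2=\gamma^2\big[(z^2-\gamma^2-1)^2+4(z^2-\gamma^2)F(z)\big].
\]
So on $\Gamma$ and on its mirror image $-\Gamma$, the function $h^2$ agrees with the even quartic polynomial
\[
\Delta(z)=\gamma^2\big[(z^2-\gamma^2-1)^2+4\rho^2(z^2-\gamma^2)\big].
\]
On both curves $h=\gamma^2(F_x+iF_y)$ points along the outward normal. It therefore has winding number one, and with counterclockwise orientation $|\ud w|/|\nabla F|=\gamma^2\,\ud w/(ih(w))$.

By the argument principle, each curve encloses two of the four zeros of $\Delta$. Thus $\Delta$ has a nonvanishing holomorphic square root $S$ on and outside the two curves, with $S(w)\sim\gamma w^2$ at infinity. This root is even, whereas $h$ is odd. Hence $h=\pm S$ on $\Gamma$ and $h=\mp S$ on $-\Gamma$. For $z$ inside $\Gamma$,
\[
2\partial_zU_\rho(z)=\frac{\gamma^2}{i}\Big(\oint_{-\Gamma}-\oint_\Gamma\Big)\frac{\ud w}{h(w)(z-w)}
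=\mp\frac{\gamma^2}{i}\Big(\oint_{-\Gamma}+\oint_\Gamma\Big)\frac{\ud w}{S(w)(z-w)}=0 .
\]
The last step holds because the integrand is holomorphic outside the curves and is $O(|w|^{-3})$. Since $U_\rho$ is real and continuous, the claim follows.

The function $U_\rho$ is positive and harmonic in $\HH\setminus K_\rho$, and it vanishes on the imaginary axis and at infinity. By the strong maximum principle, it is strictly smaller in $\HH\setminus K_\rho$ than on $K_\rho$. The coarea formula gives $u_r=\pi^{-1}\int_r^12\rho\,U_\rho\,\ud\rho$, which proves the assertions about $u_r$. The continuity and strict monotonicity of $a$ follow because $g(z_*,\cdot)$ is positive and $\mu$-integrable. Finally, on $\DD$,
\[
u_0(z)=\log|z-\gamma|+\tfrac12(1-|z+\gamma|^2),
\]
and evaluation at $z_*$ gives $\alpha_c$.
\end{proof}

\section{Some Properties of Random Matrices}

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$ and $\mu_d$ their empirical measure. Let $Q=(\q_1|\cdots|\q_d)$ be a matrix of unit eigenvectors, and write $\x_0=\sum_kw_{0,k}\q_k$. The following hold with high probability.
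\begin{itemize}
\item[(R1)] $\|G\|\le3$ and $\max_k|\lambda_k+\gamma|\le1+o(1)$ \cite{Ge}. Also $\mu_d\to\mu$ weakly, and $|\mu_d(B)-\mu(B)|\le d^{-1/5}$ for every disc $B$ \cite{GJ}.
\item[(R2)] $\min_{j\ne k}|\lambda_j-\lambda_k|\ge d^{-10}$ and $\|Q^{-1}\|\le d^3$. These follow from Theorems 1.6 and 1.7G of \cite{BGKS}, applied to $I+G/2$. Trivially $\|Q\|\le\sqrt d$.
\item[(R3)] $d^{-2}\le|w_{0,k}|\le d^3$ for all $k$.
\end{itemize}
For the lower bound in (R3), orthogonal invariance lets us take $\x_0$ uniform on the sphere. The rows of $Q^{-1}$ have norm at least one, so $\Pr(|w_{0,k}|<d^{-2})\le Cd^{-3/2}$.

We fix events of probability tending to one on which (R1)--(R3) hold with deterministic error terms. Deterministic estimates below are made on these events. In regime (L) they imply $\|e^{tA}\|\le d^4e^{-(\gamma-1)t/2}$. We also use one exact distributional fact.
\begin{itemize}
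\item[(R4)] Let $A=URU'$ be a real Schur decomposition, with diagonal blocks $B_1,B_2,\dots$ of size one or two. Order the blocks by any rule that depends only on the spectrum and on independent randomness. Given the diagonal blocks, the entries above them are independent $N(0,1/d)$.
\end{itemize}
This holds because the Jacobian of the decomposition does not involve those entries \cite{Ed}.

Put $\Lambda_r=\{k:\lambda_k\notin K_r\}$, and let $E_r$ be the real invariant subspace belonging to these eigenvalues. Its dimension is $(1-m(r)+o(1))d$.

\begin{lemma}\label{lem:log}
For fixed $0\le r<1$, uniformly in $k$,
\[
\frac1d\sum_{j\in\Lambda_r\setminus\{k\}}\log|\lambda_k-\lambda_j|=\int_{\DD\setminus K_r}\log|\lambda_k-w|\,\ud\mu(w)+o(1).
\]
\end{lemma}
\begin{proof}
Replace each distance by its maximum with a fixed $\rho>0$. The statement then follows from weak convergence, equicontinuity and $\mu(\partial K_r)=0$. The replacement changes the integral by at most $\rho^2/2$. By (R1) and (R2), it changes the left side by at most
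\[
\int_{d^{-10}}^\rho(t^2+d^{-1/5})\,\frac{\ud t}{t}\le\rho^2/2+o(1).
\]
Now let $\rho\to0$.
\end{proof}

\begin{lemma}\label{lem:frob}
Fix $0<r<1$. With high probability, uniformly for real $c$ in a bounded set,
\[
\frac1d\|(A-cI)P_{E_r}^\perp\|_F^2=m(r)-\tfrac12m(r)^2+\int_{K_r}|z-c|^2\,\ud\mu+o(1).
\]
\end{lemma}
\begin{proof}
Use (R4) with the eigenvalues in $K_r$ last. The squared norm is the sum of squares in the last $(m(r)+o(1))d$ columns of $R-cI$. By the law of large numbers, the entries above the blocks contribute $(m(r)-m(r)^2/2+o(1))d$.

A block $B_i$ contributes $\sum|\lambda-c|^2+\delta_i$, where the sum is over its eigenvalues and $\delta_i\ge0$ does not depend on $c$. Summing over all columns with $c=-\gamma$ gives
\[
d+o(d)=\|G\|_F^2=d/2+d/2+\sum_i\delta_i+o(d).
\]
Hence $\sum_i\delta_i=o(d)$, and the circular law completes the proof.
\end{proof}

\begin{lemma}\label{lem:sub}
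Let $V$ be a real subspace with $|P_V^\perp\q_k|\le e^{-\kappa d}$ for all $k\in\Lambda_r$. Then $V^\circ=V\cap E_r^\perp$ has dimension $\dim V-\dim E_r$, and $\|P_V-P_{E_r}-P_{V^\circ}\|\le e^{-\kappa d/2}$.
\end{lemma}
\begin{proof}
By (R2), $\|P_V^\perp P_{E_r}\|\le d^4e^{-\kappa d}$. So $P_VE_r$ has the dimension of $E_r$, and the projections onto these two spaces differ by at most this amount. The orthogonal complement of $P_VE_r$ in $V$ is $V^\circ$.
\end{proof}

The next lemma adapts the recursion of Chalker and Mehlig \cite{CM} to real matrices. Put
\[
\ell_{kl}=\log\big(1+d^{-1}|\lambda_k-\lambda_l|^{-2}\big).
\]

\begin{lemma}\label{lem:back}
In the setting of (R4), let $\lambda$ be an eigenvalue of $B_j$. Let $\bm\psi$ be the corresponding eigenvector of $R$, scaled so that its $j$th block has norm one. Put $z_i=\|(\lambda-B_i)^{-1}\|_F^2/d$. Given the diagonal blocks,
\begin{equation}\label{eq:back}
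\mathbb E\log|\bm\psi|^2\le\sum_{i<j}\log(1+z_i).
\end{equation}
Moreover, with high probability,
\begin{equation}\label{eq:crowd}
\max_k\sum_{l\ne k}\ell_{kl}\le C\log d .
\end{equation}
\end{lemma}
\begin{proof}
For $i<j$, the blocks of $\bm\psi$ satisfy $\psi_i=(\lambda-B_i)^{-1}\sum_{l>i}R_{il}\psi_l$. Hence
\[
|\bm\psi|^2=\prod_{i<j}(1+Z_i),\qquad Z_i=|\psi_i|^2\Big/\sum_{l>i}|\psi_l|^2 .
\]
Given the diagonal blocks and the rows below block $i$, the variable $Z_i$ has mean $z_i$. It is the squared norm of a centered Gaussian vector of real dimension at most four. Jensen's inequality gives \eqref{eq:back}.

Conditionally, $Z_i$ also dominates $z_i\xi^2/4$, with $\xi$ standard normal. For an absolute $\kappa>0$ and all $z>0$,
\[
\mathbb E(1+z\xi^2/4)^{-1}\le(1+z)^{-\kappa}.
\]
Indeed, the left side is continuous and less than one, equals $1-z/4+O(z^2)$ near zero, and is $O(z^{-1/2})$ at infinity. Successive conditioning and Markov's inequality give
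\[
\Pr\big(|\bm\psi|\le d^3\,\big|\,\text{diagonal blocks}\big)\le d^6\prod_{i<j}(1+z_i)^{-\kappa}.
\]

Now put the block of $\lambda_k$ last. Its left eigenvector is supported on that block, so (R2) implies $|\bm\psi|\le\|Q^{-1}\|\le d^3$. Thus the probability that (R2) holds and $\sum_i\log(1+z_i)>8\kappa^{-1}\log d$ is at most $d^{-2}$. For each eigenvalue $\lambda_l$ of $B_i$ we have $\ell_{kl}\le\log(1+z_i)$. The conjugate of a nonreal $\lambda_k$ contributes $O(\log d)$ by (R2). A union bound over $k$ proves \eqref{eq:crowd}.
\end{proof}

\section{The Subspace Explored by the Trajectory}

Fix $0<r<1$. We define a summary $W$ of $A$ and a subspace $V=V_r$ of deterministic dimension $p=(1-m(r)+o(1))d$.

In regime (S), let $p=\lfloor(1-r^2)d\rfloor$ and $W=(\x_0,A\x_0,\dots,A^p\x_0)$. Let $V$ be spanned by the first $p$ of these vectors.

In regime (L), choose an even $p$ of the stated size such that $p\ge|\Lambda_r|$ on our events. Choose distinct, nonreal, deterministic points $s_1,\dots,s_p\in-\DD$, closed under conjugation, such that $d^{-1}\sum_j\delta_{-\bar s_j}$ converges weakly to the restriction of $\mu$ to $\DD\setminus K_r$. Put
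\[
\vv_j=(s_j-A)^{-1}\x_0,\qquad W=(\vv_1,\dots,\vv_p),
\]
and let $V$ be spanned by the real and imaginary parts of the $\vv_j$.

In both regimes $\dim V=p$ almost surely, because $\x_0$ is almost surely a cyclic vector. The summary $W$ determines $V$ and the restriction of $A$ to $V$; in regime (L) this follows from $A\vv_j=s_j\vv_j-\x_0$. The space $V_+=V+AV+\R\x_0$ has dimension at most $p+1$.

\begin{lemma}\label{lem:post}
Given $W$, the law of $A$ is supported on the affine space $\mathcal A_W$ of matrices with the prescribed restriction to $V$. Its density there is proportional to
\[
J(A)\exp\big(-\tfrac d2\|A+\gamma I\|_F^2\big),
\]
where $J=1$ in regime (S) and $J(A)=\prod_j|\det(s_j-A)|$ in regime (L).
\end{lemma}
\begin{proof}
In regime (S), reveal $A$ successively on the Gram--Schmidt basis of $V$. Each basis vector is determined by the previous answers, so the unrevealed part remains Gaussian.

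In regime (L), choose locally a smooth orthonormal frame $\Phi(W)$ of $V^\perp$, and put $Z=A\Phi$. Then $(W,Z)$ are local coordinates for $A$, and
\[
(\ud A)\vv_j=(s_j-A)\,\ud\vv_j,\qquad(\ud A)\Phi=\ud Z-A\,\ud\Phi .
\]
The left sides are linear coordinates for $\ud A$, with a determinant that depends only on $W$. The right sides are block triangular in $(\ud W,\ud Z)$, and each conjugate pair of poles contributes $|\det(s_j-A)|^2$. Lebesgue measure is therefore $J(A)\,\ud W\,\ud Z$ times a function of $W$.
\end{proof}

The next proposition says that the trajectory stays close to $V_r$, and that it excites all modes outside $K_r$ above the same level.

\begin{proposition}\label{prop:key}
\begin{enumerate}
\item[(i)] For $0<r<1$, we have $\sup_t|P_{V_r}^\perp\x(t)|\le e^{-(a(r)-o(1))b_d}$. The supremum is over $[0,T]$ in regime (S), and over $[0,\infty)$ in regime (L).
\item[(ii)] For $0\le r<r_1<1$, there are $\beta<a(r)$ and $\kappa>0$ such that, for every matrix $M$ with $\|M\|\le1$ and every $k\in\Lambda_{r_1}$,
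\begin{equation}\label{eq:filter}
|M\q_k|\le e^{\beta b_d}\|M\x\|_T+e^{-\kappa d}.
\end{equation}
\item[(iii)] For every $\beta>\alpha_c$, inequality \eqref{eq:filter} holds for all $k$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof in regime (L)]
(i) Put
\[
f(z)=(z+\gamma)^{p-|\Lambda_r|}\prod_{k\in\Lambda_r}(z-\lambda_k)\Big/\prod_{j=1}^p(z-s_j).
\]
This function vanishes at the eigenvalues outside $K_r$. At the others, $|f|\le e^{-(a(r)-o(1))d}$ by Lemmas~\ref{lem:log} and~\ref{lem:pot}.

Let $\mathcal C$ be the boundary of the half-disc $\{\re s<0,\ |s|<\varrho\}$, for a large fixed $\varrho$. It encloses the spectrum and stays away from the zeros and poles of $f$. Uniformly on $\mathcal C$,
\[
d^{-1}\log|f(s)|=-u_r(s)+o(1)\ge-C/\varrho-o(1).
\]
For $s\in\mathcal C$, the function $z\mapsto(1-f(z)/f(s))/(s-z)$ vanishes at infinity, and its only poles are simple ones at the $s_j$. So it is a linear combination of the functions $1/(s_j-z)$. Consequently,
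\[
P_V^\perp\x(t)=\frac1{2\pi i}\oint_{\mathcal C}e^{st}P_V^\perp(s-A)^{-1}\x_0\,\ud s
=\frac1{2\pi i}\oint_{\mathcal C}\frac{e^{st}}{f(s)}P_V^\perp(s-A)^{-1}f(A)\x_0\,\ud s .
\]
Since $|e^{st}|\le1$, property (R2) bounds this by $e^{-(a(r)-C/\varrho-o(1))d}$. Let $\varrho\to\infty$.

(ii) For $k\in\Lambda_{r_1}$, put
\[
H(z)=\frac1{1-z}\prod_{j\in\Lambda_r\setminus\{k\}}\frac{z-\lambda_j}{z+\bar\lambda_j}.
\]
Its poles lie in the right half-plane, and the product has modulus one on the imaginary axis. Hence $H(z)=\int_0^\infty\varphi(t)e^{zt}\,\ud t$ on $\HH$, with $\int_0^\infty|\varphi|^2=1/2$. It follows that
\[
\int_0^\infty\varphi(t)\x(t)\,\ud t=H(\lambda_k)w_{0,k}\q_k+\sum_{\lambda_j\in K_r}H(\lambda_j)w_{0,j}\q_j .
\]
Lemma~\ref{lem:log} gives $|H(\lambda_k)|=e^{-(u_r(\lambda_k)+o(1))d}$. It also gives $|H(\lambda_j)|\le e^{-(a(r)-o(1))d}$ for $\lambda_j\in K_r$, since omitting the factor $k$ costs only a power of $d$ by (R2). The integral over $t>T$ is at most $Cd^4e^{-\kappa T}$, which is negligible because $T/d\to\infty$. Apply $M$, and use (R3) and the Cauchy--Schwarz inequality:
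\[
|M\q_k|\le e^{(u_r(\lambda_k)+o(1))d}\big(\|M\x\|_T+e^{-a(r)d}\big).
\]
The eigenvalues with $k\in\Lambda_{r_1}$ lie in a fixed compact subset of $\HH\setminus K_r$. The maximum of $u_r$ on that set is less than $a(r)$ by Lemma~\ref{lem:pot}. This proves (ii).

(iii) Take $r=0$ in the same calculation, for any $k$. The sum over $K_0$ is almost surely empty, so only the negligible tail remains. Moreover $u_0\le\alpha_c$ on $\HH$.
\end{proof}

\begin{proof}[Proof in regime (S)]
(i) The Taylor polynomial of $\x$ of degree $p-1$ takes values in $V$. Its error is at most $e^{CT}(CT)^p/p!=e^{-a(r)b_d+O(d)}$, and $d=o(b_d)$.

(ii) Fix $r<r_0<r_1$, and let $f(z)=\prod_{j\in\Lambda_{r_0}\setminus\{k\}}(z-\lambda_j)$. Its degree is $(1-r_0^2+o(1))d$. The potential in Lemma~\ref{lem:log} is now
\[
\int_{r_0}^12\rho\log\max(|z+\gamma|,\rho)\,\ud\rho .
\]
It is constant on $K_{r_0}$ and strictly increasing in $|z+\gamma|$ beyond it. With (R2) and (R3), this gives, for $k\in\Lambda_{r_1}$,
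\[
\q_k=\frac{f(A)\x_0}{f(\lambda_k)w_{0,k}}+O(e^{-\kappa d}).
\]
The coefficients of $f/(f(\lambda_k)w_{0,k})$ have modulus at most $e^{Cd}$.

By expansion in Legendre polynomials, a vector polynomial $\mathbf p$ of degree at most $2d$ satisfies $|D^j\mathbf p(0)|\le j!\,T^{-j}e^{Cd}\|\mathbf p\|_T$. Apply this to the Taylor polynomial of $M\x$ of degree $2d$, whose error is at most $e^{-2b_d+Cd}$. For $j\le d$ we obtain
\[
|MA^j\x_0|\le(d/T)^je^{Cd}\big(\|M\x\|_T+e^{-2b_d}\big).
\]
Hence \eqref{eq:filter} holds for any $\beta\in(1-r_0^2,1-r^2)$.

(iii) Take $r_0=0$. The formula for $\q_k$ is then exact, and $f$ has degree $d-1$.
\end{proof}

\section{Proof of the Lower Bounds}\label{S:lower}

Write $r=r_\alpha$. Theorem~\ref{thm:lower} is trivial if $r=0$, so assume $r>0$. Fix $0<r_0<r_1<r$, and construct $W$ and $V$ with parameter $r_0$. Parts (i) and (ii) of Proposition~\ref{prop:key}, with $M=P_V^\perp$, show that Lemma~\ref{lem:sub} applies to $V$ and $E_{r_1}$. It then applies to $V_+$ as well. In regime (L) we may use $T=d^2$ for this step, whatever the sampling times are.

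\subsection{The Data Reveal No More than $W$}

Given $W$, draw an independent copy $\tilde A$ of $A$. Let $\tilde\x$ be its trajectory. Let $Y$ denote the data, and let $\tilde Y$ be data generated from $\tilde A$ with fresh errors. Both matrices have the law of $G-\gamma I$, and they agree on $V$. By Duhamel's formula,
\[
\tilde\x(t)-\x(t)=\int_0^te^{(t-s)\tilde A}(\tilde A-A)P_V^\perp\x(s)\,\ud s .
\]
In both regimes, $\int_0^t\|e^{s\tilde A}\|\,\ud s\le e^{o(d)}$ for all permitted $t$. So, with high probability,
\[
\sup_t|\tilde\x(t)-\x(t)|\le e^{-(a(r_0)-o(1))b_d}=o(\varepsilon),
\]
because $a(r_0)>\alpha$. Given $(A,\tilde A)$, the Gaussian laws of $Y$ and $\tilde Y$ have total variation distance at most $\sup_t|\tilde\x-\x|/(2\varepsilon)$. Hence $(A,Y)$ and $(A,\tilde Y)$ have total variation distance $o(1)$.

We may therefore compute $\hat A$ and $\mathcal L$ from $\tilde Y$. They are then \emph{conditionally independent of $A$ given $W$}.

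\subsection{Proof of Theorem~\ref{thm:lower}(a)}

We use the rotational symmetry of the unexplored space, an idea familiar from matrix-vector query lower bounds \cite{SER}. Let $P=P_{V_+}^\perp$. Let $O$ be the identity on $V_+$ and an independent Haar rotation of $V_+^\perp$. Conjugation by $O$ preserves $\mathcal A_W$ and the density in Lemma~\ref{lem:post}. So $(\hat A,OAO')$ has the law of $(\hat A,A)$.

Put $c_A=\tr(AP)/\tr P$, $B=(A-c_AI)P$ and $\hat B=(\hat A-c_AI)P$. Since $O$ commutes with $P$,
\[
\|\hat A-OAO'\|_F^2\ge\|\hat B-OBO'\|_F^2=\|\hat B\|_F^2+\|B\|_F^2-2\tr(\hat B'OBO').
\]
The mean of $OBO'$ over $O$ is zero, because $B=BP$ and $\tr(PBP)=0$. As a function of $O$, the last trace has Lipschitz constant at most $2\|B\|\|\hat B\|_F$ in the Frobenius metric. A $1$-Lipschitz function on $SO(\nu)$ has variance $O(1/\nu)$ \cite{Me}. Hence the trace is at most $\|\hat B\|_F$ with high probability, and then
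\[
\|\hat A-OAO'\|_F^2\ge\|B\|_F^2-1 .
\]
We have $|c_A|\le\|A\|$, and the centroid minimizes the integral in Lemma~\ref{lem:frob}. Lemmas~\ref{lem:frob} and~\ref{lem:sub} therefore give
\[
\|B\|_F^2/d\ge\MM(r_1)-C\big(m(r_1)-m(r_0)\big)-o(1),
\]
where $C$ depends only on $\gamma$. Let $r_0\uparrow r$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Rotations do not move eigenvalues, so a different argument is needed. Since $\delta$ is arbitrary, it suffices to show that the expected number of eigenvalues in $K_r$ within $d^{-1/2-2\delta}$ of $\mathcal L$ is $o(d)$.

Fix $0<r_2<r_0$ and $y_0>0$, and let $\mathcal K=K_{r_2}\cap\{\im z\ge y_0\}$. We can make $\mu(K_r\setminus(\mathcal K\cup\bar{\mathcal K}))$ arbitrarily small by taking $r_2,r_0$ close to $r$ and $y_0$ small. By conjugation, it is enough to treat the eigenvalues in $\mathcal K$.

For a nonreal eigenvalue $\lambda$ with unit eigenvector $\q$, put $X_\q=(\re\q\,|\,\im\q)\in\R^{d\times2}$. Call $\lambda$ \emph{free} if both of the following hold:
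\begin{enumerate}
\item[(F1)] the smallest singular value of $P_V^\perp X_\q$ is at least $d^{-\delta}$;
\item[(F2)] no disc of radius $d^{-1/2}$ contains more than $\log^2d$ eigenvalues other than $\lambda,\bar\lambda$.
\end{enumerate}

\medskip\noindent\textbf{Step 1: all but $o(d)$ eigenvalues in $\mathcal K$ are free, in expectation.}
By \eqref{eq:crowd}, condition (F2) holds for all eigenvalues with high probability. For (F1), give the eigenvalues in $\mathcal K$ independent uniform colours from $\{1,\dots,L\}$. For each colour, take a Schur form that begins with the eigenvalues of $E_{r_1}$ and continues with the conjugate pairs of that colour.

Let $\lambda_k\in\mathcal K$, and let $\bm\psi_k$ be its vector from Lemma~\ref{lem:back} in the form for its colour. If an earlier block $B_i$ has an eigenvalue $\lambda_l$ with $\im\lambda_l\ge0$, Cramer's rule gives
\[
\|(\lambda_k-B_i)^{-1}\|_F\le\frac{C}{y_0|\lambda_k-\lambda_l|}.
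\]
Hence $\log(1+z_i)\le C\ell_{kl}$, where $C$ now depends on $y_0$. The eigenvalues of $E_{r_1}$ stay a fixed distance from $\mathcal K$, so they contribute $O(1)$ to \eqref{eq:back}. By \eqref{eq:crowd}, those of the same colour contribute at most $CL^{-1}\log d$ on average over the colouring.

Call $k$ \emph{regular} if $|\bm\psi_k|\le d^{\delta/3}$. Since $\log|\bm\psi_k|\ge0$, Markov's inequality shows that the expected number of irregular indices is at most $(C/(L\delta)+o(1))d$.

Suppose that $\nu$ regular indices of one colour violate (F1). For each, choose a phase so that $\mathbf u_k=\re(e^{i\phi_k}\q_k)$ satisfies $|P_V^\perp\mathbf u_k|<d^{-\delta}$. If $\bm\zeta$ is a unit eigenvector for $\lambda_k$ of its diagonal block $B_j$, then
\[
(B_j-\re\lambda_k)\re\bm\zeta=-(\im\lambda_k)\im\bm\zeta ,
\]
so $|\re\bm\zeta|\ge\kappa y_0$. In Schur coordinates, the $j$th block of $\mathbf u_k$ therefore has norm at least $\kappa y_0d^{-\delta/3}\ge d^{-\delta/2}$, and all later blocks vanish. The $\nu$ vectors $P_{E_{r_1}}^\perp\mathbf u_k$ thus span a parallelepiped of volume at least $d^{-\delta\nu/2}$.

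These vectors have norm at most one. By Lemma~\ref{lem:sub}, they lie within $2d^{-\delta}$ of the space $V^\circ$, which has dimension $s=(m(r_1)-m(r_0)+o(1))d$. If $\nu\ge s$, expanding their exterior product bounds the volume by $2^\nu(2d^{-\delta})^{\nu-s}$. Comparing the two bounds gives $\nu\le3s$ for large $d$.

The expected number of eigenvalues in $\mathcal K$ that are not free is therefore at most
\[
\Big(\frac{C}{L\delta}+3L\big(m(r_1)-m(r_0)\big)+o(1)\Big)d .
\]
The definition of free involves neither $L$ nor $r_1$. Let $r_1\downarrow r_0$ and then $L\to\infty$.

\medskip\noindent\textbf{Step 2: the posterior intensity of free eigenvalues is small.}
We combine an eigenvalue shift of Brauer's type \cite{Br} with a sub-mean value argument of the kind used for Coulomb gases \cite{Am}.

Condition on $W$. Consider triples $(A,\lambda,[\q])$ with $A\in\mathcal A_W$, $A\q=\lambda\q$, $\im\lambda>0$, and $P_V^\perp X_\q$ of rank two. Let $\Pi$ be the range of $X_\q$, and let $\Phi$ be a local orthonormal frame of $(V+\Pi)^\perp$. The eigenline $[\q]$, the number $\lambda$ and the matrix $Z=A\Phi$ are local coordinates for these triples. In an affine chart for $[\q]$,
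\[
(\ud A)\q=\q\,\ud\lambda+(\lambda-A)\,\ud\q,\qquad(\ud A)\Phi=\ud Z-A\,\ud\Phi .
\]
As in Lemma~\ref{lem:post}, this system is block triangular. Up to a factor that depends only on $\q$ and $W$, its Jacobian is the squared modulus of the determinant of $\lambda-A$ on $\C^d/\C\q$. Writing $\det(z-A)=(z-\lambda)(z-\bar\lambda)\chi(z)$, this equals $4(\im\lambda)^2|\chi(\lambda)|^2$.

Now fix $([\q],Z)$ and vary $\lambda$. The matrix $A(\lambda)$ is real-affine in $\lambda$:
\begin{equation}\label{eq:shift}
A(\lambda+\xi+i\eta)-A(\lambda)=X_\q\begin{pmatrix}\xi&\eta\\-\eta&\xi\end{pmatrix}(P_V^\perp X_\q)^+ ,
\end{equation}
where $+$ denotes the pseudoinverse. This difference has its range in the invariant plane $\Pi$. So $\chi$, the characteristic polynomial on $\R^d/\Pi$, does not depend on $\lambda$. In particular, (F1) and (F2) depend only on $([\q],Z)$. In regime (L), $J(A(\lambda))$ is a constant multiple of $\prod_j|s_j-\lambda|^2$.

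By Lemma~\ref{lem:post} and the area formula, the conditional intensity $\rho_W$ of free eigenvalues in the upper half-plane is thus a nonnegative mixture of functions
\begin{equation}\label{eq:mix}
\lambda\longmapsto(\im\lambda)^2\,|f(\lambda)|^2\exp\big(-\tfrac d2\|A(\lambda)+\gamma I\|_F^2\big),
\end{equation}
in which $f$ is a polynomial and (F1) holds.

Let $\im z\ge y_0$ and $\varrho=d^{-1/2-\delta}$. On the disc $|\lambda-z|\le\varrho$, formula \eqref{eq:shift} and (F1) give $\frac d2\|A(\lambda)-A(z)\|_F^2\le1$. The exponent in \eqref{eq:mix} is therefore within $1$ of a real-affine function of $\lambda$. So, on this disc, \eqref{eq:mix} is within absolute constant factors of the squared modulus of an entire function. The sub-mean value inequality and (F2) give
\[
\rho_W(z)\le\frac{C}{\varrho^2}\int_{|\lambda-z|\le\varrho}\rho_W\le Cd^{1+2\delta}(1+\log^2d).
\]

The points within $d^{-1/2-2\delta}$ of $\mathcal L$ cover an area of at most $\pi d^{-4\delta}$. Since $\mathcal L$ is independent of $A$ given $W$, the expected number of free eigenvalues of $\mathcal K$ in that set is $O(d^{1-2\delta}\log^2d)=o(d)$. Together with Step 1, this proves (b). \qed

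\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:gram}}\label{S:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{First stage.} A polynomial $\mathbf p$ of degree at most $N$ satisfies the $L^2$ Markov inequality $\|D\mathbf p\|_T\le CN^2T^{-1}\|\mathbf p\|_T$ \cite{HST}. Hence, by \eqref{eq:grid},
\[
\Big|\frac1n\sum_j|\mathbf p(t_j)|^2-\|\mathbf p\|_T^2\Big|\le\frac{2T}{n}\|\mathbf p\|_T\|D\mathbf p\|_T=o(\|\mathbf p\|_T^2).
\]
Let $\x_N$ be the Taylor polynomial of $\x$ of degree $N$. Both $\x-\x_N$ and its derivative are at most $e^{-d^2}\le\varepsilon$ on $[0,T]$. The least squares projection of the noise has expected empirical squared norm $\varepsilon^2d(N+1)$. Applying the two polynomial inequalities to $\hat\x-\x_N$ gives, with high probability,
\begin{equation}\label{eq:stage1}
\|\hat\x-\x\|_T+\|D\hat\x-D\x\|_T\le d^C\varepsilon .
\end{equation}

\emph{Second stage.} Put $c=c(r_\alpha)$. From \eqref{eq:est},
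\begin{equation}\label{eq:stage2}
\hat A=A\hat P+c(I-\hat P)+\Xi,\qquad \Xi=\frac1T\int_0^T(D\hat\x-A\hat\x)(\hat\Sigma^\dagger\hat\x)'\,\ud t .
\end{equation}
Since $\|\hat\Sigma^\dagger\hat\x\|_T^2=\tr\hat\Sigma^\dagger\le d/\tau^2$, estimate \eqref{eq:stage1} gives $\|\Xi\|_F\le d^Ce^{-\omega}$. Also,
\begin{equation}\label{eq:resid}
\|(I-\hat P)\x\|_T\le\sqrt d\,\tau+d^C\varepsilon\le e^{-(\alpha-o(1))b_d}.
\end{equation}
Suppose $r_\alpha<r_1<1$. Proposition~\ref{prop:key}(ii) with $M=I-\hat P$ yields
\begin{equation}\label{eq:cap}
|(I-\hat P)\q_k|\le e^{-\kappa d},\qquad k\in\Lambda_{r_1}.
\end{equation}

(a) By \eqref{eq:stage2}, \eqref{eq:cap} and Lemma~\ref{lem:sub},
\[
\|\hat A-A\|_F\le\|(A-cI)P_{E_{r_1}}^\perp\|_F+o(1).
\]
Apply Lemma~\ref{lem:frob} and let $r_1\downarrow r_\alpha$. If $r_\alpha=1$, then $c=-\gamma$, and \eqref{eq:stage2} directly gives $\|\hat A-A\|_F\le\|G\|_F+o(1)$.

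(b) An accepted pair satisfies $|(A-z)\q|\le2e^{-\omega/2}$. Write $\q=\sum_j\xi_j\q_j$. By (R2), $|\xi_j||\lambda_j-z|\le2d^3e^{-\omega/2}$ for all $j$. Some $k$ has $|\xi_k|\ge1/d$, so $|\lambda_k-z|\le2d^4e^{-\omega/2}$. The eigenvalue gap then gives $|\xi_j|\le4d^{13}e^{-\omega/2}$ for $j\ne k$. This proves the first assertion.

If $r_\alpha=1$, the second assertion is empty by (R1). Otherwise, for $r_1$ close to $r_\alpha$, every eigenvalue at distance at least $\delta$ from $K_{r_\alpha}$ has its index $k$ in $\Lambda_{r_1}$. By \eqref{eq:stage2} and \eqref{eq:cap}, the pair $(\lambda_k,\hat P\q_k/|\hat P\q_k|)$ is accepted.

(c) If $\alpha>\alpha_c$, then \eqref{eq:resid} and Proposition~\ref{prop:key}(iii) give \eqref{eq:cap} for all $k$. By (R2), $\|I-\hat P\|<1$. Hence $\hat P=I$ and $\hat A-A=\Xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gram}]
Let $j=\lceil(1-m(r))d\rceil$. For $r<r_2<1$ we have $\dim V_{r_2}<j$. Proposition~\ref{prop:key}(i) and the min-max principle give $\theta_j\le e^{-2(a(r_2)-o(1))b_d}$.

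For $0<r_0<r_1<r$, let $M$ project onto the eigenspaces of $\Sigma_{\x\x}$ with eigenvalues at most $e^{-2a(r_0)b_d}$. Then $\|M\x\|_T\le\sqrt d\,e^{-a(r_0)b_d}$. By Proposition~\ref{prop:key}(ii) and Lemma~\ref{lem:sub}, $\dim\ker M\ge\dim E_{r_1}\ge j$. Hence $\theta_j>e^{-2a(r_0)b_d}$. Letting $r_0,r_2\to r$ proves the first limit.

Letting $r\downarrow0$ gives $\theta_d\le e^{-2(\alpha_c-o(1))b_d}$. For the reverse bound, fix $\beta>\alpha_c$, and let $M$ project onto the eigenspaces with eigenvalues at most $e^{-2\beta b_d}$. Proposition~\ref{prop:key}(iii), with an exponent in $(\alpha_c,\beta)$, and (R2) force $M=0$. So $\theta_d>e^{-2\beta b_d}$.

Finally, $|\x(t)|\ge1/2$ on a fixed initial interval, and $|\x(t)|\le e^{o(d)}$ on $[0,T]$. Since $\theta_1\le\|\x\|_T^2\le d\theta_1$, we have $\log\theta_1=o(d)$. The second limit follows.
\end{proof}

\end{document}
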